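\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\title{\LARGE\bf A short primal proof of the accelerated rate\\ of the randomized Bregman-Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tondji, Lorenz and Necoara obtained an $\mathcal{O}(1/k^2)$ rate for an accelerated randomized Bregman-Kaczmarz method by applying the theory of coordinate descent to the dual problem. We prove their bound, with the same constant, directly from the definition of strong convexity. The idea is to evaluate the formula for the Bregman distance at vectors that need not be subgradients. It then becomes affine, and the analysis reduces to expanding two squares. The proof uses no smoothness estimate for the conjugate, no duality theorem and no dual algorithm, and it covers arbitrary row probabilities. We also show that the momentum step must be adapted to these probabilities: with the combination printed in the original paper, the expected error can be unbounded.
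\end{abstract}

\section{Introduction}
\noindent Let
\begin{equation}\label{eq:LS}
\bA x=b,\qquad \bA\in\RR^{m\times n},\quad b\in\RR^m,
\end{equation}
be a consistent linear system whose rows $a_i^\top\neq0$ can only be read one at a time. Among its solutions we seek
\begin{equation}\label{eq:PB}
\hat x=\operatorname*{argmin}\,\{f(x):\bA x=b\},
\end{equation}
where $f:\RR^n\to\RR$ is $1$-strongly convex and possibly nonsmooth. The standard instance in sparse recovery is $f(x)=\lambda\|x\|_1+\frac12\|x\|_2^2$.

For this problem Tondji, Lorenz and Necoara~\cite{TLN} introduced the accelerated randomized Bregman-Kaczmarz method (ARBK). Their main result~\cite[Theorem~4.5]{TLN} bounds the expected Bregman distance between the $k$-th iterate and $\hat x$ by $4m^2C_0/(k-1+2m)^2$, with an explicit constant $C_0$. Our aim is a short and elementary proof of this bound.

\subsection{Related work}
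\noindent The Kaczmarz method~\cite{Kac} was analyzed with random rows in~\cite{SV}. Its Bregman version is studied in~\cite{LSW,SL}, and~\cite{Petra} identifies it with coordinate descent on the dual of~\eqref{eq:PB}. Accelerated coordinate descent goes back to Nesterov~\cite{Nes}, and accelerated Kaczmarz methods for $f=\frac12\|\cdot\|_2^2$ appear in~\cite{LS,LW}. The proofs in~\cite{TLN} and its sequel~\cite{TNL} show that the dual function is smooth and that ARBK is the image of the method APPROX. They then quote the main estimate of Fercoq and Richt\'arik~\cite{FR}.

The shortest earlier route that we know of keeps this reduction and replaces~\cite{FR} by the analysis of the smooth case due to Qu and Richt\'arik~\cite[Section~3]{QR}. This is the work closest to ours, and it already allows arbitrary probabilities. Related short analyses are given in~\cite[Section~2]{LFM}, following Tseng~\cite{Tseng}, and in~\cite{AQRY}.

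We borrow several ideas. The quantity that decreases in our proof is, after a change of variables, the potential of~\cite{Tseng,FR,QR}. Cancelling a squared step against the guaranteed descent is the mechanism of linear coupling~\cite{AQRY}. The descent estimate~\eqref{eq:descent} is known from~\cite{LSW,SL} and is reproved here. Finally, our function $\Delta$ is a shifted negative Lagrangian. Its link with the linearization of the dual function is used in~\cite{Tseng,LL} to recover primal solutions, and~\cite{WA} derives deterministic acceleration from a similar function of two variables.

\subsection{Contribution}
\noindent The rate itself is known. We contribute the following.
\begin{itemize}
\item We give a complete proof whose only analytic input is the inequality that defines strong convexity. It needs neither the reduction to a smooth dual problem nor the auxiliary full-gradient step of~\cite{FR,QR,LFM}. Randomness enters once, through a term of mean zero.
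\item We point out a necessary correction to the statement. Algorithm~3 of~\cite{TLN} draws row $i$ with probability $\|a_i\|_2^2/\|\bA\|_F^2$, but its momentum step is the one for uniform sampling. We show that the theorem is false for this combination, even with a larger constant. One can either sample uniformly, as the same authors do in~\cite[Theorem~4.5]{TNL}, or keep the probabilities and adapt the step, as in~\cite{QR}. Our proof covers both repairs at once. For rows of equal norm, both coincide with the printed method.
\end{itemize}

\subsection{Outline}
\noindent Section~\ref{sec:notions} introduces the function $\Delta$, and Section~\ref{sec:method} recalls the method. The proof is in Section~\ref{sec:convergence}. Section~\ref{sec:examples}, which the proof does not use, contains the counterexamples. We conclude in Section~\ref{sec:conclusion}.

\section{Notation and basic notions}\label{sec:notions}
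\noindent We write $[m]=\{1,\dots,m\}$, $e_i$ for the $i$-th unit vector, and $\|y\|_{\bB}^2=\scp{y}{\bB y}$. That $f$ is $1$-strongly convex means
\begin{equation}\label{eq:sc}
f(x)\ge f(w)+\scp{c}{x-w}+\tfrac12\|x-w\|_2^2
\end{equation}
for all $x,w\in\RR^n$ and $c\in\partial f(w)$. The conjugate of $f$ is $f^*(c)=\max_x\,[\scp{c}{x}-f(x)]$. The maximum is attained at a unique point, namely $w=\nabla f^*(c)$, and its maximality says exactly that $c\in\partial f(w)$. We use $\nabla f^*(c)$ only as a name for this point.

The Bregman distance from $x$ to $\hat x$ with respect to $c\in\partial f(x)$ is $D_f^{c}(x,\hat x)=f(\hat x)-f(x)-\scp{c}{\hat x-x}$. We keep the formula and drop the condition on $c$.

\begin{definition}
For arbitrary $c,x\in\RR^n$ let
\[
\Delta(c,x)=f(\hat x)-f(x)+\scp{c}{x-\hat x}.
\]
With $w=\nabla f^*(c)$, put $D(c)=\Delta(c,w)=D_f^c(w,\hat x)$.
\end{definition}

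\medskip
The function $\Delta$ is affine in $c$. In this notation,~\eqref{eq:sc} reads
\begin{equation}\label{eq:max}
\Delta(c,x)\le D(c)-\tfrac12\|x-\nabla f^*(c)\|_2^2 .
\end{equation}
In particular, $D(c)=\max_x\Delta(c,x)$. Since $\Delta(c,\hat x)=0$, the choice $x=\hat x$ gives
\begin{equation}\label{eq:lower}
\tfrac12\|\nabla f^*(c)-\hat x\|_2^2\le D(c).
\end{equation}
As in~\cite{TLN}, $\mathcal{Y}^*$ is the set of minimizers of the dual function
\begin{equation}\label{eq:Psi}
\Psi(y)=f^*(\bA^\top y)-b^\top y=D(\bA^\top y)-f(\hat x).
\end{equation}
The second equality holds because $b=\bA\hat x$.

\section{The accelerated Bregman-Kaczmarz method}\label{sec:method}
\noindent Fix probabilities $p_1,\dots,p_m>0$ with sum $1$. Algorithm~\ref{alg:ARBK} takes a Bregman-Kaczmarz step from an interpolated point $c_k$ and adds a multiple of the same step to $t_k$.

\begin{algorithm}[ht]
\caption{ARBK with row probabilities $p_i$}
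\label{alg:ARBK}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y_0\in\RR^m$. Set $x_0^*=t_0=\bA^\top y_0$ and $\theta_0=\frac1m$.
\FOR{$k=0,1,\dots$}
\STATE $c_k=(1-\theta_k)x_k^*+\theta_kt_k$
\STATE draw $i=i_k\in[m]$ with probability $p_i$, independently of the past
\STATE $x_{k+1}^*=c_k-\dfrac{a_i^\top\nabla f^*(c_k)-b_i}{\|a_i\|_2^2}\,a_i$
\STATE $t_{k+1}=t_k+\dfrac{p_i}{\theta_k}\,(x_{k+1}^*-c_k)$
\STATE $\theta_{k+1}=\frac12\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)$
\ENDFOR
\STATE \textbf{Output:} the iterates $x_k=\nabla f^*(x_k^*)$
\end{algorithmic}
\end{algorithm}

The initial error is measured with the matrix
\[
\bB=\Diag\Big(\frac{\|a_1\|_2^2}{(mp_1)^2},\dots,\frac{\|a_m\|_2^2}{(mp_m)^2}\Big).
\]
For $p_i=1/m$ the updates are exactly those of~\cite[Algorithm~3]{TLN}, and $\bB=\Diag(\|a_i\|_2^2)$ is the matrix used there. The relation $x_0^*=\bA^\top y_0$ is implicit in~\cite{TLN}, where $y_0$ enters the constant $C_0$.

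\begin{remark}\label{rem:unit}
Divide $a_i$ and $b_i$ by $\|a_i\|_2$, multiply the $i$-th entry of each dual vector $y$ by $\|a_i\|_2$, and keep $p_i$. This leaves the iterates, $\Psi(y)$ and $\|y\|_{\bB}$ unchanged. We may therefore assume that all rows have norm one.
\end{remark}

\section{Convergence results}\label{sec:convergence}
\noindent We first record two facts about $s_k=1/\theta_k$. Since $\theta_{k+1}$ is the positive root of $\theta^2=(1-\theta)\theta_k^2$, we have
\begin{equation}\label{eq:s}
s_{k+1}^2-s_{k+1}=s_k^2,\qquad s_k\ge m+\tfrac k2 .
\end{equation}
The inequality follows from $s_0=m$ and $s_{k+1}=\frac12+(s_k^2+\frac14)^{1/2}\ge s_k+\frac12$. In particular, $0<\theta_k\le1$.

The only lemma concerns a single step without acceleration.

\begin{lemma}\label{lm:step}
Let the rows have norm one, let $c\in\RR^n$, $w=\nabla f^*(c)$ and $r=\bA w-b$. Then
\begin{equation}\label{eq:descent}
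D(c-r_ia_i)\le D(c)-\tfrac12r_i^2\qquad\text{for all }i\in[m].
\end{equation}
Consequently, $D(\bA^\top\hat y)=0$ for every $\hat y\in\mathcal{Y}^*$.
\end{lemma}

\begin{proof}
Let $x\in\RR^n$ and $\rho=\scp{a_i}{x-\hat x}$. Then $|\rho-r_i|=|\scp{a_i}{x-w}|\le\|x-w\|_2$, so~\eqref{eq:max} gives
\begin{align*}
\Delta(c-r_ia_i,x)&=\Delta(c,x)-r_i\rho\\
&\le D(c)-\tfrac12(\rho-r_i)^2-r_i\rho\\
&\le D(c)-\tfrac12r_i^2 .
\end{align*}
Maximizing over $x$ proves~\eqref{eq:descent}.

By~\eqref{eq:Psi}, $c=\bA^\top\hat y$ minimizes $D$ on the range of $\bA^\top$, so~\eqref{eq:descent} forces $r=0$. Thus $w$ is feasible and $D(c)=f(\hat x)-f(w)\le0$. Equality follows from~\eqref{eq:lower}.
\end{proof}

\medskip
\begin{theorem}\label{thm:main}
Let $x_k,x_k^*$ be generated by Algorithm~\ref{alg:ARBK} and let $\hat y\in\mathcal{Y}^*$. Then, for all $k\ge1$,
\begin{align}
\EE\big[D_f^{x_k^*}(x_k,\hat x)\big]&\le\frac{4m^2}{(k-1+2m)^2}\,C_0,\label{eq:rate1}\\
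\EE\big[\|x_k-\hat x\|_2^2\big]&\le\frac{8m^2}{(k-1+2m)^2}\,C_0,\label{eq:rate2}
\end{align}
where
\[
C_0=\Big(1-\frac1m\Big)D_f^{x_0^*}(x_0,\hat x)+\frac12\|y_0-\hat y\|_{\bB}^2 .
\]
\end{theorem}

\begin{proof}
By Remark~\ref{rem:unit} we take rows of norm one. In iteration $k$ write $i=i_k$, $w=\nabla f^*(c_k)$ and $r=\bA w-b$, so that $t_{k+1}=t_k-p_is_kr_ia_i$. With $\bP=\Diag(p_1,\dots,p_m)$ we therefore have $t_k=\bA^\top(\hat y+\bP u_k)$, where
\[
u_0=\bP^{-1}(y_0-\hat y),\qquad u_{k+1}=u_k-s_kr_ie_i .
\]
Since $\Delta(\cdot,w)$ is affine and at most $D$, and $D(\bA^\top\hat y)=0$,
\begin{align*}
D(c_k)&=(1-\theta_k)\Delta(x_k^*,w)+\theta_k\Delta(\bA^\top\hat y,w)\\
&\qquad+\theta_k\scp{\bP u_k}{r}\\
&\le(1-\theta_k)D(x_k^*)+\theta_k\scp{\bP u_k}{r}.
\end{align*}
Insert this into~\eqref{eq:descent} and multiply by $s_k^2$. Then expand $\|u_{k+1}\|_2^2$:
\begin{align*}
s_k^2D(x_{k+1}^*)&\le(s_k^2-s_k)D(x_k^*)+s_k\scp{\bP u_k}{r}-\tfrac12s_k^2r_i^2,\\
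\tfrac12\|u_{k+1}\|_2^2&=\tfrac12\|u_k\|_2^2-s_ku_{k,i}\,r_i+\tfrac12s_k^2r_i^2 .
\end{align*}
Add the two lines. The last terms cancel. The middle terms cancel in expectation: $u_k$ and $r$ are determined before $i$ is drawn, so the conditional mean of $u_{k,i}r_i$ is $\sum_jp_ju_{k,j}r_j=\scp{\bP u_k}{r}$. As $s_k^2=s_{k+1}^2-s_{k+1}$, the sequence
\[
\EE\big[(s_k^2-s_k)D(x_k^*)+\tfrac12\|u_k\|_2^2\big]
\]
is nonincreasing. Its initial value is $m^2C_0$, hence $s_{k-1}^2\,\EE[D(x_k^*)]\le m^2C_0$. Now~\eqref{eq:s} gives~\eqref{eq:rate1}, and~\eqref{eq:lower} gives~\eqref{eq:rate2}.
\end{proof}

\medskip
\begin{remark}
The bounds also hold for $k=0$. Lemma~\ref{lm:step} and~\eqref{eq:lower} give $\nabla f^*(\bA^\top\hat y)=\hat x$. The vector $d=\bA^\top\bP u_0$ has norm at most $\|u_0\|_2$, so by~\eqref{eq:max}
\[
D(x_0^*)\le\scp{d}{x_0-\hat x}-\tfrac12\|x_0-\hat x\|_2^2\le\tfrac12\|u_0\|_2^2 .
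\]
Hence $m^2C_0\ge(m^2-m+1)D(x_0^*)\ge(m-\frac12)^2D(x_0^*)$.
\end{remark}

\medskip
\noindent For $p_i=1/m$, Theorem~\ref{thm:main} is the bound of~\cite[Theorem~4.5]{TLN}. We compare its proof with the route through~\cite{TLN} and the short analyses~\cite{QR,LFM}, which has four stages.
\begin{enumerate}
\item Strong convexity of $f$ is converted into Lipschitz continuity of $\nabla f^*$, and this is integrated to a quadratic upper bound for $\Psi$. Here the one display in the proof of Lemma~\ref{lm:step} replaces both steps.
\item ARBK is identified with a dual method with three sequences, and strong duality turns the dual gap into a Bregman distance. Here only the coefficients $u_k$ of $t_k$ are recorded, and the absence of a duality gap is a by-product of Lemma~\ref{lm:step}.
\item An auxiliary step in all coordinates is analyzed with a three-point identity and the gradient inequality for $\Psi$; see~\cite[Lemma~3.2]{QR} and~\cite[Lemmas~2.1--2.3]{LFM}. Here there is no such step, and the interpolation is handled by the affinity of $\Delta$.
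\item A sampling identity relates the auxiliary step to the actual one; see~\cite[Lemma~3.1]{QR} and~\cite[Lemma~2.4]{LFM}. Here the squares cancel for every drawn row, and only a linear term is averaged.
\end{enumerate}
The analysis in~\cite{AQRY} also avoids the auxiliary step. It assumes a coordinatewise smooth objective, so it still needs the first two stages to apply to~\eqref{eq:PB}.

\section{Examples}\label{sec:examples}
\noindent We now take the method literally as printed in~\cite{TLN}. Rows are drawn with probability $\|a_i\|_2^2/\|\bA\|_F^2$, while $1/m$ stands in place of $p_i$ in the update of $t_k$ and in $\bB$. Both examples use
\[
f=\tfrac12\|\cdot\|_2^2,\quad \bA=\Diag(1,5),\quad b=0,\quad y_0=e_1 .
\]
Then $m=2$, $\hat x=\hat y=0$, $x_k=x_k^*$ and $C_0=\frac34$, and row~1 has probability $\frac1{26}$. Let $\xi_k,\tau_k,\gamma_k$ be the first entries of $x_k,t_k,c_k$. We have $\xi_0=\tau_0=1$ and
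\[
(\xi_{k+1},\tau_{k+1})=
\begin{cases}
(0,\ \tau_k-\frac12s_k\gamma_k)&\text{if }i_k=1,\\
(\gamma_k,\ \tau_k)&\text{if }i_k=2.
\end{cases}
\]

\begin{example}[The bound fails]
As long as row~1 has not been drawn, $\xi_k=1$. Hence $\EE[\|x_3-\hat x\|_2^2]\ge(25/26)^3>0.88$, whereas the right-hand side of~\eqref{eq:rate2} equals $2/3$. By~\eqref{eq:lower}, the bound~\eqref{eq:rate1} fails as well.
\end{example}

\medskip
\begin{example}[No constant repairs it]
Consider the event that, among the first $26N+1$ iterations, row~1 is drawn exactly for $k=25,51,\dots,26N-1$. Its probability is $\frac{25}{26}q^N$, where
\[
q=\tfrac1{26}\big(\tfrac{25}{26}\big)^{25}>\tfrac1{26e}>\tfrac1{72}.
\]
On this event $\tau_{26}=1-\frac12s_{25}\ne0$. For $K=26,52,\dots,26(N-1)$ we have $\xi_K=0$, and iterating $s_k^2\gamma_k=s_{k-1}^2\xi_k+s_k\tau_k$ yields
\[
\tau_{K+26}=\Big(1-\frac{s_K+\dots+s_{K+25}}{2s_{K+25}}\Big)\tau_K .
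\]
Since $\frac12\le s_{k+1}-s_k\le1$, the factor in brackets lies between $-12$ and $-12+325/(2s_{K+25})$. It is nonzero because $s_{K+25}\ge27$, and it tends to $-12$. Thus $|\tau_{26N}|^{1/N}\to12$. Finally, $\xi_{26N+1}=\tau_{26N}/s_{26N}$ and $s_{26N}\le26N+2$. As $12^2q>2$, we obtain
\[
\EE\big[\|x_{26N+1}-\hat x\|_2^2\big]\ge\frac{25}{26}\cdot\frac{q^N\tau_{26N}^2}{(26N+2)^2}\longrightarrow\infty .
\]
\end{example}

\section{Conclusions}\label{sec:conclusion}
\noindent Once the Bregman distance is read as an affine function of its subgradient, the $\mathcal{O}(1/k^2)$ bound for ARBK follows from the definition of strong convexity and one cancellation. The square gained by the Kaczmarz step equals the square spent by the momentum step. The argument gives the constant of~\cite{TLN} under uniform sampling, and it applies unchanged to any positive row probabilities when the momentum step is scaled by them.

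\end{document}
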